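# UNCONGESTED ELECTRICITY SPOT MARKETS WITH MULTI-PLANT PRODUCERS: WHICH TRANSMISSION LOSSES GUARANTEE AN EQUILIBRIUM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spot market cleared by an Independent System Operator (ISO) is a multi-leader-follower game, and may have no equilibrium in pure strategies. We consider arbitrary connected networks with smooth strictly convex losses, known demand and no capacity limits. Each producer owns any number of plants at any nodes, possibly with some inflexible output, and bids the linear coefficients of their quadratic costs. We assume positive prices, at most one linear plant per node, and no bid floor above cost for a plant which can be idle. We prove that an equilibrium exists when the largest admissible relative markup, multiplied by an explicit index of the loss function, is at most one. For every loss function this is the best possible guarantee of its kind. With quadratic losses it is enough that bids be capped at twice the cost, or that no admissible bid make a line lose more than a third of its flow. If the losses $Lt^2$ are replaced by $\frac2L\ln\cosh(Lt)=Lt^2+O(t^4)$, an equilibrium exists whatever the caps and the flows.

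*2020 Mathematics Subject Classification.* Primary: 91A10, 91A65; Secondary: 90C26, 91B26.

*Key words and phrases.* Spot market, transmission loss, multi-leader-follower game, multi-plant producer, Hardy inequality.

## 1. Introduction.

In a liberalized electricity market, producers send bids to an Independent System Operator (ISO), who computes the cheapest dispatch and a price at each node. Producers anticipate this computation, so the market is a multi-leader-follower game [14]. Their profits are neither smooth nor concave in the bids, and a pure equilibrium may fail to exist, notably because of congestion [9, 15]. Existence is known, for instance, for uncongested lossless networks [9], for certain scalar-parametrized supply functions [11], and for games with a potential and shared constraints [10].

Transmission losses give market power to the producers even without congestion. This was shown by Escobar and Jofré [6], whose general existence theorem is in mixed strategies. Stationarity conditions for markets with quadratic losses are derived in [2, 8]. Recently, Brotcorne, Guillot, Jofré and Vera [5] proved uniqueness of the ISO's response and computed equilibria when each producer has several technologies at one node. The work closest to ours is that of Aussel, Correa and Marechal [3]. They obtain a pure equilibrium for two islands joined by a line with quadratic losses. Each producer owns one plant, and two distinguished plants are always dispatched and bid less than three times their cost. Their proof rests on a closed formula for the dispatch and on quasiconcavity in one variable.

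Actual generating companies own plants at many nodes. For them there is no closed formula, and quasiconcavity fails (Example 1). We ask what the transmission technology must satisfy for an equilibrium to exist on *every* network and for *every* pattern of ownership.

The answer is one inequality. To a line which loses $\varphi(t)$ when it carries the flow $t$, we associate

$$
\eta_\varphi=\frac34\varphi'+\Big(1-\frac{\varphi'^2}{4}\Big)\frac{\varphi'''}{\varphi''^2},\qquad \gamma_\varphi=\frac12+|\eta_\varphi|. \tag{1}
$$

Let $\Lambda<1$ be the largest admissible value of $(\text{bid}-\text{cost})/\text{bid}$. We prove that a pure equilibrium exists if $\Lambda\gamma_\varphi\le1$ at all the flows which admissible bids can produce (Theorem 4.4). Conversely, if this inequality fails for some $\Lambda$ at one flow compatible with positive prices, then some market operating near that flow, with markups at most $\Lambda$, has no equilibrium (Theorem 5.1). As in [3, Section 4], demand is known, capacity limits are absent, and only the linear coefficient of each cost is bid. Producers may also own inflexible output, and three standing assumptions, stated in Section 2, are in force.

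For quadratic losses the condition holds if bids are capped at twice the cost. It also holds, with arbitrary caps, if no line can be made to lose more than a third of its flow. Both constants are optimal in our model. For the losses $\frac2L\ln\cosh(Lt)$ the condition *always* holds. This formula differs from $Lt^2$ by less than $0.2\%$ as long as the line loses less than $10\%$ of its flow. The conclusion then remains true under Kirchhoff's voltage law, provided all lines have the same ratio of resistance to reactance.

The proof shows that, after a regularization, every stationary point of a producer's problem is a strict local maximum, and hence is unique. This scheme was used for multiproduct pricing under logit demand by Morrow and Skerlos [12]; see also Nocke and Schutz [13]. There, a single number summarizes the optimal markups of a firm. We use instead that the relative markups of a producer extend to a superharmonic function on the network. A discrete Hardy inequality then controls the Hessian of the profit, with a constant independent of the network.

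Section 2 describes the market. Section 3 studies the nodal prices and their regularization. The existence theorem is proved in Section 4 and its converse in Section 5.

## 2. The market model.

The network is a finite connected graph, possibly with parallel lines. Nodes joined by lossless lines, such as those of one island in [3], are merged, so a node may host several plants or none.

* $\mathcal N$ is the set of nodes, of cardinal $N$.
* $\mathcal L$ is the set of lines. We write $e=ij$ if $e$ is conventionally oriented from $i$ to $j$. Its flow $t_e$ may have either sign.
* $\varphi_e$ is the loss function of the line $e$.
* $\mathcal P\neq\emptyset$ is the set of plants. The real cost of plant $k$ is $A_kq_k+B_kq_k^2$, with $A_k>0$ and $B_k\ge0$.
* $D_i\in\mathbb R$ is the demand at node $i$, net of inflexible output such as wind.

A *loss function* is a $C^3$ function $\varphi:\mathbb R\to\mathbb R$ such that $\varphi(0)=\varphi'(0)=0$, $\varphi''>0$ and $\varphi'(\mathbb R)\supset\,]-2,2[$. The model of [3, 6] corresponds to $\varphi_e(t)=L_et^2$.

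The letters $i,j$ denote nodes and $k$ denotes a plant. For $x\in\mathbb R^N$, we write $x_k$ for the coordinate of $x$ at the node of plant $k$, and $\mathbf 1_k\in\mathbb R^N$ is the unit vector of that node.

**A - The ISO's problem**

The losses of a line are shared equally between its ends. The production required at node $i$ is thus

$$
R_i(t)=D_i+\sum_{e=ij}\Big(t_e+\frac{\varphi_e(t_e)}2\Big)+\sum_{e=ji}\Big(-t_e+\frac{\varphi_e(t_e)}2\Big).
$$

Plant $k$ is offered at the cost $a_kq_k+B_kq_k^2$. The bid vector $a$ belongs to $\mathcal A=\prod_k[\underline A_k,\overline A_k]$, where $A_k\le\underline A_k\le\overline A_k<\infty$. The problem $ISO(a)$ is

$$
\min_{q,t}\ \sum_{k\in\mathcal P}(a_kq_k+B_kq_k^2)\qquad\text{s.t.}\qquad q\ge0,\qquad \sum_{k\text{ at }i}q_k\ge R_i(t)\quad(i\in\mathcal N).
$$

The nodal price $\lambda_i$ is the multiplier of the constraint at node $i$. We use the following set $(\mathcal H)$ of assumptions.

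* $(\mathcal H_1)$ At each node, at most one plant has $B_k=0$.
* $(\mathcal H_2)$ The constraints are strictly feasible and, for each $a\in\mathcal A$, every multiplier vector $\lambda$ has positive coordinates.
* $(\mathcal H_3)$ For each plant $k$, either $\underline A_k=A_k$, or the plant is dispatched for every $a\in\mathcal A$.

The first assumption excludes ties. The second holds, for example, if every node has a plant and the demand is nonnegative and nonzero. Together they make the solution $(q(a),t(a))$ and the prices $\lambda(a)$ unique (Lemma 3.1). The third says that a plant which can be idle may be offered at its real cost.

**B - The producer's problem**

The plants are partitioned among the producers, and we identify a producer with its set $F$ of plants. It may also own an inflexible output $r_i^F\ge0$ at each node. It chooses $a_F=(a_k)_{k\in F}$ so as to maximize

$$
\pi_F(a)=\sum_{i}r_i^F\lambda_i(a)+\sum_{k\in F}\big(\lambda_k(a)q_k(a)-A_kq_k(a)-B_kq_k(a)^2\big).
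$$

A dispatched plant receives the price $a_k+2B_kq_k$. So for one plant and $r^F=0$, this is the profit of [3, Section 2]. An *equilibrium* is a vector $a^*\in\mathcal A$ such that $a_F^*$ is a global maximizer of $\pi_F(\cdot,a^*_{-F})$ for every $F$. The largest admissible relative markup is

$$
\Lambda=\max_{k\in\mathcal P}\big(1-A_k/\overline A_k\big)\in[0,1[ .
$$

**Example 1.** Take one node with $D=1$ and three plants of cost $10q+q^2/2$. One plant is offered at cost. The other two belong to a producer who bids in $[10,13]^2$. The bids $(10,13)$ and $(13,10)$ yield the profit $1/8$, while their midpoint yields $0$. The profit is therefore not quasiconcave.

## 3. Nodal prices in the ISO's problem.

### 3.1. Uniqueness and positivity.

The problem $ISO(a)$ is convex. Under strict feasibility, its solutions and multipliers $\lambda\geq0$ are characterized by feasibility, complementary slackness and

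$$
\lambda_i\Big(1+\frac{\varphi_e'(t_e)}2\Big)=\lambda_j\Big(1-\frac{\varphi_e'(t_e)}2\Big)\qquad(e=ij), \tag{2}
$$

$$
a_k+2B_kq_k\ge\lambda_k,\quad\text{with equality if }q_k>0. \tag{3}
$$

Adding the constraints gives

$$
\sum_kq_k\ge\sum_iD_i+\sum_e\varphi_e(t_e). \tag{4}
$$

Hence the feasible points of bounded cost form a bounded set, and a solution exists. For quadratic losses, versions of the next lemma appear in [3, 5].

**Lemma 3.1.** *a) If the constraints are strictly feasible, $D\ge0$ and $D\ne0$, then $(\mathcal H_2)$ holds.*

*b) Under $(\mathcal H_{1-2})$, the solution and the multiplier of $ISO(a)$ are unique. Moreover $q(a)\neq0$, and $|\varphi_e'(t_e(a))|<2$ for every line.*

*Proof.* a) By (4) some plant is dispatched, and by (3) its price is positive. Suppose that $Z=\{i:\lambda_i=0\}$ is nonempty. By (3), the plants in $Z$ are idle. By connectedness, some line has exactly one end in $Z$. On every such line, (2) gives $\varphi_e'=2$ if that end is the origin, and $\varphi_e'=-2$ otherwise. In both cases the line withdraws a positive amount at that end. Adding the constraints over $Z$ gives $0>0$.

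b) Fix a multiplier $\lambda>0$. Every solution minimizes the associated Lagrangian. By strict convexity, this determines $t$ and the $q_k$ with $B_k>0$. All nodal constraints are active, so $(\mathcal H_1)$ determines the other $q_k$. If $q$ were zero, then $\lambda=0$ would be a multiplier. Thus (3) fixes one price. Finally, (2) and $\lambda>0$ give $|\varphi_e'|<2$, and (2) then fixes all the other prices. $\square$

### 3.2. The dual function of the network.

For a loss function $\varphi$ and $x,y>0$, let

$$
\psi(x,y)=\min_{t\in\mathbb R}\Big[x\Big(t+\frac{\varphi(t)}2\Big)+y\Big(-t+\frac{\varphi(t)}2\Big)\Big].
$$

The minimizer solves $\varphi'(t)/2=\tau$, where $\tau=(y-x)/(x+y)$. We have $\psi_x=t+\varphi(t)/2$ and $\psi_y=-t+\varphi(t)/2$. So $\psi$ is $C^3$, and it is homogeneous of degree one. For $\lambda>0$ we set

$$
\Phi(\lambda)=\sum_iD_i\lambda_i+\sum_{e=ij}\psi_e(\lambda_i,\lambda_j).
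$$

Then $\nabla\Phi(\lambda)=R(t)$, where $t$ is given by (2). The next lemma explains the index (1).

**Lemma 3.2.** *One has $\psi_{xy}>0$ and, with $\eta=\eta_\varphi(t)$ at the minimizer,*

$$
\psi_{xx}=-\frac yx\psi_{xy},\qquad \psi_{yy}=-\frac xy\psi_{xy},\qquad -\frac{x\psi_{xxy}}{\psi_{xy}}=\frac12-\eta,\qquad -\frac{y\psi_{xyy}}{\psi_{xy}}=\frac12+\eta. \tag{5}
$$

*For $e=ij$, let $w_e=\lambda_i\lambda_j(\psi_e)_{xy}(\lambda_i,\lambda_j)$ and $\eta_e=\eta_{\varphi_e}(t_e)$. For $h,m\in\mathbb R^N$, let $\theta_i=h_i/\lambda_i$ and $\ell_i=m_i/\lambda_i$. Then*

$$
\nabla^2\Phi[h,m]=-\sum_{e=ij}w_e(\theta_i-\theta_j)(\ell_i-\ell_j), \tag{6}
$$

$$
\nabla^3\Phi[h,h,m]=\sum_{e=ij}w_e(\theta_i-\theta_j)^2\big((\tfrac12-\eta_e)\ell_i+(\tfrac12+\eta_e)\ell_j\big)+\sum_{e=ij}w_e(\theta_i^2-\theta_j^2)(\ell_i-\ell_j). \tag{7}
$$

*Proof.* Differentiating $\varphi'(t)=2\tau$ gives

$$
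t_x=-\frac{4y}{\varphi''(t)(x+y)^2},\qquad t_y=\frac{4x}{\varphi''(t)(x+y)^2},\qquad \psi_{xy}=(1+\tau)t_y=\frac{8xy}{\varphi''(t)(x+y)^3}.
$$

Therefore

$$
-x\,\partial_x\ln\psi_{xy}=-1+\frac{3x}{x+y}-\frac{4xy}{(x+y)^2}\frac{\varphi'''}{\varphi''^2}=\frac12-\frac32\tau-(1-\tau^2)\frac{\varphi'''}{\varphi''^2}=\frac12-\eta .
$$

The other identities in (5) are Euler's relations for $\psi_x$ and $\psi_y$, of degree $0$, and for $\psi_{xy}$, of degree $-1$. The first two give (6).

To obtain (7), differentiate $-w_e(\theta_i-\theta_j)^2$ with respect to $\lambda$ in the direction $m$. By (5), the derivative of $\ln w_e$ is $(\frac12+\eta_e)\ell_i+(\frac12-\eta_e)\ell_j$. The derivative of $\theta_i$ is $-\theta_i\ell_i$. It remains to use

$$
2(\theta_i-\theta_j)(\theta_i\ell_i-\theta_j\ell_j)=(\theta_i-\theta_j)^2(\ell_i+\ell_j)+(\theta_i^2-\theta_j^2)(\ell_i-\ell_j).\qquad\square
$$

### 3.3. A regularized dispatch.

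The dispatch need not be differentiable where a plant becomes idle. Let $\mathcal P^\circ=\{k:\underline A_k=A_k\}$. For $\varepsilon\in[0,1]$, define $ISO^\varepsilon(a)$ by replacing $B_kq^2$ with

$$
c_k^\varepsilon(q)=\begin{cases}(B_k+\varepsilon)q^2-2\varepsilon\sqrt q&\text{if }k\in\mathcal P^\circ,\\ (B_k+\varepsilon)q^2&\text{otherwise.}\end{cases}
$$

For $\varepsilon>0$, let $S_k:\mathbb R\to\mathbb R$ be the inverse of $(c_k^\varepsilon)'$. If $k\notin\mathcal P^\circ$, this is the linear map $s\mapsto s/(2B_k+2\varepsilon)$. If $k\in\mathcal P^\circ$, then $(c_k^\varepsilon)'$ is an increasing concave bijection from $]0,\infty[$ onto $\mathbb R$. In both cases $S_k$ is smooth, $S_k'>0$ and $S_k''\ge0$. Moreover,

$$
S_k'(s)\le 2\varepsilon^2/d^3\qquad\text{if }k\in\mathcal P^\circ\text{ and }s\le-d<0. \tag{8}
$$

Indeed, $q=S_k(s)$ then satisfies $\varepsilon/\sqrt q\ge d$, and $S_k'(s)=1/(c_k^\varepsilon)''(q)\le2q^{3/2}/\varepsilon$.

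**Lemma 3.3.** *Assume $(\mathcal H)$. For all small $\varepsilon>0$ and all $a\in\mathcal A$, the problem $ISO^\varepsilon(a)$ has a unique solution $(q^\varepsilon,t^\varepsilon)$ and a unique multiplier $\lambda^\varepsilon$. They satisfy*

$$
\lambda^\varepsilon>0,\qquad q_k^\varepsilon=S_k(\lambda_k^\varepsilon-a_k)>0,\qquad \nabla\Phi(\lambda^\varepsilon)=\sum_kq_k^\varepsilon\mathbf 1_k, \tag{9}
$$

*and extend to $C^2$ functions of $a$ near $\mathcal A$. As $\varepsilon\to0$, they converge uniformly on $\mathcal A$ to the map $(q,t,\lambda)$, which is continuous.*

*Proof.* The objective is at least $\sum_k(A_kq_k-2\sqrt{q_k})$. At a fixed strictly feasible point, it is bounded uniformly in $(\varepsilon,a)$. With (4), this shows that solutions exist and are uniformly bounded. Evaluating the Lagrangian at the strictly feasible point shows that the multipliers are uniformly bounded too.

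If $(\varepsilon_n,a_n)\to(0,a)$, the saddle point inequalities pass to the limit. By Lemma 3.1, any corresponding solutions and multipliers converge to $(q,t,\lambda)(a)$. This proves continuity and uniform convergence.

For small $\varepsilon$ it follows that $\lambda^\varepsilon>0$ and, by $(\mathcal H_3)$, that $q_k^\varepsilon>0$ for $k\notin\mathcal P^\circ$. For $k\in\mathcal P^\circ$, positivity follows from $(c_k^\varepsilon)'(0^+)=-\infty$. The optimality conditions now give (9). Thus $\lambda^\varepsilon$ is a critical point, in the open positive orthant, of $\Phi(\lambda)-\sum_k\int_0^{\lambda_k-a_k}S_k$. The Hessian of this function is $-H$, where

$$
H=-\nabla^2\Phi+\sum_kS_k'\,\mathbf 1_k\mathbf 1_k^{\top}. \tag{10}
$$

By (6) and connectedness, $H$ is positive definite. So the critical point is unique, and the implicit function theorem applies. $\square$

## 4. Existence of an equilibrium.

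The condition announced in the introduction is

$$
\Lambda\,\gamma_{\varphi_e}(t_e(a))\le1\qquad\text{for all }e\in\mathcal L\text{ and }a\in\mathcal A. \tag{$\mathcal C$}
$$

### 4.1. An inequality on weighted graphs.

Given weights $w_e>0$ and $\kappa_i\ge0$, define

$$
W(\theta)=\sum_{e=ij}w_e(\theta_i-\theta_j)^2,\qquad V(\theta)=\sum_i\kappa_i\theta_i^2,\qquad (Mu)_i=\sum_{e\ni i}w_e(u_i-u_j)+\kappa_iu_i .
$$

In the last sum, $j$ is the other end of $e$. The matrix $M$ is symmetric. For $u>0$, expanding line by line gives the classical ground state identity (see e.g. [7])

$$
W(\theta)+V(\theta)-\sum_i\theta_i^2\frac{(Mu)_i}{u_i}=\sum_{e=ij}w_eu_iu_j\Big(\frac{\theta_i}{u_i}-\frac{\theta_j}{u_j}\Big)^2\ge0. \tag{11}
$$

The next lemma is the main estimate. It requires no upper bound on $\ell$.

**Lemma 4.1.** *Let $E\ge1$ and $\Lambda_*>0$. Suppose that $\frac12+|\eta_e|\le E$ for every line, and that $\ell\in\mathbb R^N$ satisfies $\ell\ge0$ and $M\ell\ge0$. Put $v=(\ell-\Lambda_*)_+$. Then, for every $\theta\in\mathbb R^N$, the right-hand side $T$ of (7) satisfies*

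$$
T\le E\Lambda_*\big(2W(\theta)+V(\theta)\big)+2E\sum_iv_i\theta_i(M\theta)_i .
$$

*Proof.* Let $u=\min(\ell,\Lambda_*)$, so that $\ell=u+v$. If $u_i=\ell_i$, then $(Mu)_i\ge(M\ell)_i\ge0$. If $u_i=\Lambda_*$, then $u$ is maximal at $i$, and again $(Mu)_i\ge0$. Applying (11) to $u+s$ and letting $s\downarrow0$, we obtain the Hardy inequality

$$
\sum_i\theta_i^2(Mu)_i\le\Lambda_*\big(W(\theta)+V(\theta)\big). \tag{12}
$$

Let $T_1$ and $T_2$ be the two sums in (7), and put

$$
X=\sum_{e=ij}w_e(\theta_i-\theta_j)^2(v_i+v_j).
$$

The coefficients $\frac12\pm\eta_e$ have sum $1$ and are at most $E$. So the sum of their positive parts is at most $E$. Since $0\le u\le\Lambda_*$ and $v\ge0$,

$$
T_1\le E\Lambda_*W(\theta)+EX. \tag{13}
$$

Next, $T_2=\sum_i\theta_i^2\big((M\ell)_i-\kappa_i\ell_i\big)$. Since $\ell\ge0$, $M\ell\ge0$ and $E\ge1$, the symmetry of $M$ gives

$$
T_2\le E\sum_i\theta_i^2(M\ell)_i=E\sum_i\theta_i^2(Mu)_i+E\sum_iv_i\,(M(\theta^2))_i .
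$$

Here $\theta^2$ is the vector with coordinates $\theta_i^2$, and

$$
(M(\theta^2))_i=2\theta_i(M\theta)_i-\sum_{e\ni i}w_e(\theta_i-\theta_j)^2-\kappa_i\theta_i^2 .
$$

Using (12), we deduce

$$
T_2\le E\Lambda_*\big(W(\theta)+V(\theta)\big)+2E\sum_iv_i\theta_i(M\theta)_i-EX .
$$

When this is added to (13), the terms in $X$ cancel. $\square$

### 4.2. Stationary points of the producer's problem.

A point $x$ of a compact box $Q$ is *stationary* for $f$ if $\langle\nabla f(x),x'-x\rangle\le0$ for all $x'\in Q$. The following lemma is a form of the mountain pass principle [1].

**Lemma 4.2.** *Let $f$ be $C^2$ near $Q$. Suppose that every stationary point is a strict local maximizer of $f$ on $Q$. Then there is exactly one stationary point, and the upper level sets of $f$ in $Q$ are connected.*

*Proof.* Let $G(x)$ be the projection of $x+s\nabla f(x)$ on $Q$. The map $G$ is continuous, and its fixed points are the stationary points. For a small fixed $s>0$,

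$$
f(G(x))\ge f(x)+\frac1{2s}\|G(x)-x\|^2\qquad(x\in Q).
$$

A global maximizer is stationary. Suppose that $x\ne x'$ are both stationary. Let $c$ be the supremum, over all paths from $x$ to $x'$ in $Q$, of the minimum of $f$ on the path. Choose paths $p_n$ on which $f\ge c-1/n$.

The path $G\circ p_n$ also joins $x$ to $x'$. So some point $z_n$ of $p_n$ satisfies $f(G(z_n))\le c$. It follows that $f(z_n)\to c$ and $G(z_n)-z_n\to0$. Along a subsequence, $z_n$ converges to a stationary point $z$ with $f(z)=c$. We may suppose that $z\ne x$.

As $z$ is a strict local maximizer, there are $c'<c$ and a small sphere centered at $z$, with $x$ outside, such that $f\le c'$ on its intersection with $Q$. For large $n$ the path $p_n$ crosses this sphere, which is a contradiction.

Finally, a maximizer of $f$ on a connected component of an upper level set is stationary. Otherwise a short ascending segment would stay in that component. Hence there is at most one component. $\square$

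To make $(\mathcal C)$ strict, we raise the real costs slightly. For $\delta\in\,]0,1[$, let

$$
A_k^\delta=A_k+\delta(\overline A_k-A_k),\qquad \mathcal A^\delta=\prod_k[\max(\underline A_k,A_k^\delta),\overline A_k]\subset\mathcal A,
$$

$$
\pi_F^{\varepsilon,\delta}=\sum_ir_i^F\lambda_i^\varepsilon+\sum_{k\in F}\big(\lambda_k^\varepsilon q_k^\varepsilon-A_k^\delta q_k^\varepsilon-c_k^\varepsilon(q_k^\varepsilon)\big).
$$

**Proposition 4.3.** *Assume $(\mathcal H)$, $(\mathcal C)$ and $\Lambda>0$, and fix $\delta\in\,]0,1[$. For all small $\varepsilon>0$, the following holds for every producer $F$ and every $a\in\mathcal A^\delta$. If $a_F$ is stationary for $\pi_F^{\varepsilon,\delta}(\cdot,a_{-F})$ on $\mathcal A_F^\delta$, then it is a strict local maximizer.*

*Proof.* Choose constants $\Lambda_*$ and $E$ such that

$$
(1-\delta)\Lambda<\Lambda_*<\Lambda,\qquad 1/\Lambda<E<1/\Lambda_* .
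$$

By $(\mathcal C)$ and Lemma 3.3, we have $\gamma_{\varphi_e}(t_e^\varepsilon(a))\le E$ for all $e$ and $a$ when $\varepsilon$ is small.

We omit the superscripts $\varepsilon$, and write $\pi=\pi_F^{\varepsilon,\delta}$ and $r=r^F$. The derivatives of $S_k$ are taken at $\lambda_k-a_k$. By (9), the margin of plant $k$ is

$$
\mu_k:=\lambda_k-A_k^\delta-c_k'(q_k)=a_k-A_k^\delta,\qquad\text{and}\qquad 0\le\mu_k\le(1-\delta)\Lambda a_k. \tag{14}
$$

*Step 1: the first derivative.* With $H$ as in (10), define $m\in\mathbb R^N$ by

$$
Hm=r+\sum_{k\in F}(q_k+\mu_kS_k')\mathbf 1_k. \tag{15}
$$

A symmetric positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse [4, Chapter 6]. Hence $m\ge0$.

Let $\alpha\in\mathbb R^{\mathcal P}$ vanish outside $F$. Dots denote derivatives along $s\mapsto a+s\alpha$, and we put $h=\dot\lambda$. From (9),

$$
\dot q_k=S_k'(h_k-\alpha_k),\qquad \nabla^2\Phi\,h=\sum_k\dot q_k\mathbf 1_k,\qquad Hh=\sum_{k\in F}S_k'\alpha_k\mathbf 1_k. \tag{16}
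$$

Using (15) and the symmetry of $H$, we get

$$
\dot\pi=\langle r,h\rangle+\sum_{k\in F}(q_kh_k+\mu_k\dot q_k)=\sum_{k\in F}(m_k-\mu_k)S_k'\alpha_k. \tag{17}
$$

Suppose that $m_k<\mu_k$ for some $k\in F$. By stationarity, $a_k$ is at its lower bound. If $k$ were in $\mathcal P^\circ$, this would give $\mu_k=0\le m_k$. So $k\notin\mathcal P^\circ$, and $S_k''=0$. We have shown that

$$
(m_k-\mu_k)S_k''\ge0\qquad(k\in F). \tag{18}
$$

Let $F_0=\{k\in F:m_k=\mu_k\}$. By (17), these are the coordinates in which the gradient vanishes. By the second order sufficient condition on a box, it is enough to prove that $\ddot\pi<0$ for every $\alpha\ne0$ vanishing outside $F_0$. Fix such an $\alpha$.

*Step 2: the second derivative.* Differentiating (9) twice gives

$$
\ddot q_k=S_k'\ddot\lambda_k+(h_k-\alpha_k)^2S_k'',\qquad H\ddot\lambda=\nabla^3\Phi[h,h,\cdot]-\sum_k(h_k-\alpha_k)^2S_k''\,\mathbf 1_k .
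$$

Differentiate the middle expression of (17), with $\dot\mu_k=\alpha_k=h_k-\dot q_k/S_k'$. By (15),

$$
\ddot\pi=\langle m,H\ddot\lambda\rangle+\sum_{k\in F}\Big(\mu_k(h_k-\alpha_k)^2S_k''+2h_k\dot q_k-\frac{\dot q_k^2}{S_k'}\Big).
$$

Substitute the expression for $H\ddot\lambda$. By (18) and $m\ge0$, the total contribution of each $S_k''$ is nonpositive. Moreover $\dot q_k=S_k'h_k$ for $k\notin F_0$, and (16) gives

$$
\sum_{k\in F}h_k\dot q_k=\nabla^2\Phi[h,h]-\sum_{k\notin F}S_k'h_k^2 .
$$

Consequently

$$
\ddot\pi\le\nabla^3\Phi[h,h,m]+2\nabla^2\Phi[h,h]-\sum_{k\notin F_0}S_k'h_k^2-\sum_{k\in F_0}\frac{\dot q_k^2}{S_k'}. \tag{19}
$$

*Step 3: the markups are superharmonic.* Take $w_e$, $\theta=h/\lambda$ and $\ell=m/\lambda$ as in Lemma 3.2, and put

$$
\kappa_i=\lambda_i^2\sum_{k\notin F_0\text{ at }i}S_k' .
$$

For $k\in F_0$, the number $\ell_k=\mu_k/\lambda_k$ is the relative markup of the plant. By (6), (15), (16) and the definition of $F_0$,

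$$
(M\ell)_i=\lambda_i\Big(r_i+\sum_{k\in F\text{ at }i}q_k+\sum_{k\in F\setminus F_0\text{ at }i}\mu_kS_k'\Big)\ge0,\qquad (M\theta)_i=-\lambda_i\sum_{k\in F_0\text{ at }i}\dot q_k. \tag{20}
$$

So Lemma 4.1 applies. The second and third terms on the right of (19) add up to $-2W(\theta)-V(\theta)$. Hence

$$
\ddot\pi\le-(1-E\Lambda_*)\big(2W(\theta)+V(\theta)\big)-\sum_{k\in F_0}\Big(2Ev_kh_k\dot q_k+\frac{\dot q_k^2}{S_k'}\Big).
$$

By Young's inequality,

$$
\ddot\pi\le-(1-E\Lambda_*)\big(2W(\theta)+V(\theta)\big)+2E^2\sum_{k\in F_0}v_k^2S_k'h_k^2-\sum_{k\in F_0}\frac{\dot q_k^2}{2S_k'}. \tag{21}
$$

*Step 4: nearly idle plants are negligible.* In this step, $C$ denotes positive constants independent of $\varepsilon$, $a$, $F$ and $\alpha$. By Lemmas 3.1 and 3.3, the prices and the weights $w_e$ lie in $[1/C,C]$, and some plant $k^*$ has $q_{k^*}\ge1/C$.

Let $k\in F_0$ with $v_k>0$. Then $\mu_k>\Lambda_*\lambda_k$, so (14) gives

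$$
\lambda_k-a_k\le-d,\qquad d=\Big(1-\frac{(1-\delta)\Lambda}{\Lambda_*}\Big)\min_{k'\in\mathcal P}A_{k'}>0 .
$$

Since $q_k>0$, the plant belongs to $\mathcal P^\circ$, and (8) applies. Also $v_k\le\mu_k/\lambda_k\le C$. The positive term of (21) is therefore at most $C\varepsilon^2\|\theta\|^2$.

We claim that $\theta_{k^*}^2\le C(W(\theta)+V(\theta))$. If $k^*\notin F_0$, this follows from $S_{k^*}'=1/c_{k^*}''(q_{k^*})\ge1/C$. If $k^*\in F_0$, then $\ell_{k^*}\le C$. In that case (11) with $u=\ell+1$, together with (20), gives

$$
\theta_{k^*}^2\,\frac{\lambda_{k^*}q_{k^*}}{\ell_{k^*}+1}\le W(\theta)+V(\theta).
$$

This proves the claim. As the network is connected, it follows that $\|\theta\|^2\le C(W(\theta)+V(\theta))$.

For small $\varepsilon$, (21) thus yields

$$
\ddot\pi\le-\frac{\|\theta\|^2}{C}-\sum_{k\in F_0}\frac{\dot q_k^2}{2S_k'} .
$$

The right-hand side is negative, because $\alpha_k=h_k-\dot q_k/S_k'$ is nonzero for some $k\in F_0$. $\square$

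### 4.3. The existence theorem.

**Theorem 4.4.** *Under $(\mathcal H)$ and $(\mathcal C)$, the spot market admits an equilibrium.*

*Moreover, for every producer $F$ and all admissible bids $a_{-F}$, the upper level sets of $\pi_F(\cdot,a_{-F})$ are connected. In particular, a strict local best response is the unique global best response.*

*Proof.* If $\Lambda=0$, then $\mathcal A$ is a single point. Suppose that $\Lambda>0$, and let $\delta_n\to0$. Choose $\varepsilon_n\to0$ such that Proposition 4.3 applies to $\pi_F^n=\pi_F^{\varepsilon_n,\delta_n}$.

By Lemma 4.2, in the game with profits $\pi_F^n$ on $\mathcal A^{\delta_n}$, each producer always has a unique best response. This response is continuous by Berge's theorem. Brouwer's theorem then gives an equilibrium $a^n$ of that game. Along a subsequence, $a^n\to a^*\in\mathcal A$.

By Lemma 3.3, $\pi_F^n$ converges uniformly on $\mathcal A$ to the continuous function $\pi_F$. Any $b\in\mathcal A_F$ is the limit of its projections $b^n$ on $\mathcal A_F^{\delta_n}$. Passing to the limit in $\pi_F^n(b^n,a_{-F}^n)\le\pi_F^n(a^n)$ shows that $a^*$ is an equilibrium.

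Now let $b$ and $b'$ belong to $U=\{\pi_F(\cdot,a_{-F})\ge c\}$. Project $b$, $b'$ and $a_{-F}$ on the boxes of the $n$-th game. For suitable $c_n\to c$, the projections of $b$ and $b'$ lie in the upper level set of height $c_n$ of the regularized profit. This set is compact and connected by Lemma 4.2. A subsequence of these sets converges in the Hausdorff metric to a connected subset of $U$ containing $b$ and $b'$. So $U$ is connected. A strict local maximizer is isolated in its own upper level set, which is therefore a single point. $\square$

**Corollary 1** (quadratic losses). *Assume $(\mathcal H)$ and $\varphi_e(t)=L_et^2$ with $L_e>0$. An equilibrium exists if*

$$
\Lambda\,\big(1+3L_e|t_e(a)|\big)\le2\qquad\text{for all }e\in\mathcal L\text{ and }a\in\mathcal A .
$$

*This holds in each of the following cases:*

*a) $\overline A_k\le2A_k$ for every plant;*

*b) $L_e|t_e(a)|\le1/3$ for every line and every $a\in\mathcal A$.*

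*Proof.* Here $\eta_{\varphi_e}(t)=\frac32L_et$. In case a), $\Lambda\le1/2$, and $L_e|t_e(a)|<1$ by Lemma 3.1. In case b), use $\Lambda<1$. $\square$

Note that $L_e|t_e|$ is the fraction of the flow which is lost on the line.

**Corollary 2** (losses which always guarantee an equilibrium). *Assume $(\mathcal H)$ and*

$$
\varphi_e(t)=\frac2{L_e}\ln\cosh(L_et),\qquad L_e>0 .
$$

*Then an equilibrium exists, with no further condition on the network, the ownership, the demand or the caps.*

*The same is true if the ISO must also satisfy the voltage law $X_et_e=\vartheta_i-\vartheta_j$ on each line $e=ij$, with free angles $\vartheta$, provided the reactances are $X_e=cL_e$ for one constant $c>0$.*

*Proof.* With $\tau=\tanh(Lt)$, we have

$$
\varphi'=2\tau,\qquad \varphi''=2L(1-\tau^2),\qquad \varphi'''=-4L^2\tau(1-\tau^2).
$$

Hence $\eta_\varphi=\tau/2$ and $\gamma_\varphi<1$, so $(\mathcal C)$ holds.

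Condition (2) reads $L_et_e=\frac12(\ln\lambda_j-\ln\lambda_i)$. The solution of $ISO(a)$ thus satisfies the voltage law with $\vartheta=-\frac c2\ln\lambda$. It remains the unique dispatch of the constrained problem, and $\lambda(a)$ remains a price vector.

There is no other price vector. Indeed, optimality in $\vartheta$ gives $\lambda^\top J=0$, where $J=\partial R/\partial\vartheta$. The matrix $J$ has zero row sums. Its off-diagonal entries are negative between adjacent nodes and zero otherwise. So its rank is $N-1$, and a dispatched plant fixes the scale of $\lambda$. The game is therefore unchanged. $\square$

**Remark 1.** Integrating $s-s^3/3\le\tanh s\le s$, valid for $s\ge0$, gives

$$
0\le Lt^2-\frac2L\ln\cosh(Lt)\le\frac{(Lt)^2}{6}\,Lt^2 .
$$

## 5. Optimality of the condition.

We now show that $(\mathcal C)$ cannot be relaxed, for any loss function.

**Theorem 5.1.** *Let $\varphi$ be a loss function. Let $t_0\in\mathbb R$ and $\Lambda_0\in\,]0,1[$ satisfy $|\varphi'(t_0)|<2$ and $\Lambda_0\gamma_\varphi(t_0)>1$, and let $U$ be a neighbourhood of $t_0$. Then there is a market with three nodes and no equilibrium such that:*

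*a) $(\mathcal H)$ holds and $\Lambda\le\Lambda_0$;*

*b) every line has the loss function $\varphi$, and $t_e(a)\in U$ for all $e$ and all $a\in\mathcal A$.*

*If $\varphi$ is quadratic, the net demands can be taken positive.*

*Proof.* Reversing the orientation replaces $\varphi(t)$ by $\varphi(-t)$ and $t_0$ by $-t_0$, and changes the sign of $\eta$. We may therefore assume that $g:=\gamma_\varphi(t_0)=\frac12-\eta_\varphi(t_0)$. Note that $g>1$. Choose $\beta\in\,]1/g,\Lambda_0[$ and put

$$
\rho=\frac{2+\varphi'(t_0)}{2-\varphi'(t_0)},\qquad P=\psi_{xy}(1,\rho)>0 .
$$

By (5), at the point $(1,\rho)$ we have

$$
\begin{aligned}
&\psi_{xx}=-\rho P,&&\psi_{xxy}=-gP,&&\psi_{xxx}=(1+g)\rho P,\\
&\psi_{yy}=-P/\rho,&&\psi_{xyy}=(g-1)P/\rho,&&\psi_{yyy}=(2-g)P/\rho^2 .
\end{aligned} \tag{22}
$$

*Step 1: the market.* There are $n$ parallel lines $12$ and one line $31$, where $n$ is large. At the reference prices $(1,\rho,1/\rho)$, every flow equals $t_0$.

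Producer 1 owns a linear plant at node 1, with $A_1=1-\beta$, and an inflexible output $r$ at node 3. Producer 2 owns a linear plant at node 2, with $A_2=(1-\beta)\rho$. Their bids are denoted by $x$ and $y$.

A third producer owns two plants whose bids are fixed at cost. They lie at nodes 2 and 3, with linear coefficients $\rho/2$ and $1/(2\rho)$. Both have the quadratic coefficient $1/(2\sigma)$, where $\sigma=n^2$.

Choose $D_3$ so that the equation

$$
D_3+\psi_x(z,x)=\sigma\Big(z-\frac1{2\rho}\Big)
$$

holds at $(z,x)=(1/\rho,1)$. Subscripts of $\psi$ always refer to its first and second arguments. The equation defines $z(x)$ near $x=1$, and

$$
z'=\frac{\psi_{xy}}{\sigma-\psi_{xx}}>0,\qquad \frac{z''}{z'}=\frac{\psi_{xyy}+2\psi_{xxy}z'+\psi_{xxx}z'^2}{\psi_{xy}} .
$$

As $n\to\infty$, we have $z'(1)\to0$ and, by (5), $z''(1)/z'(1)\to g-1$. The function $\chi(x)=\psi_y(z(x),x)$ and its first two derivatives at $x=1$ remain bounded. Put

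$$
q_1=D_1+n\psi_x(x,y)+\chi(x),\qquad q_2=D_2+n\psi_y(x,y)-\sigma(y-\rho/2).
$$

Choose $D_1$ and $D_2$ so that $q_1=1$ and $q_2=\beta(nP+\sigma\rho)$ at $(x,y)=(1,\rho)$.

For bids near $(1,\rho)$, the prices $(x,y,z(x))$ and these productions satisfy the ISO's optimality conditions, with all four plants dispatched. As in Lemma 3.1, the dispatch is unique, and (3) then determines the prices. So $(\mathcal H)$ holds for small bid intervals, and the profits are

$$
\pi_1=(x-A_1)q_1+rz(x),\qquad \pi_2=(y-A_2)q_2 .
$$

*Step 2: derivatives at $(1,\rho)$.* The choice of $D_2$ gives $\partial_y\pi_2=0$. Choose $r$ so that $\partial_x\pi_1=0$. By (22), this means $rz'(1)=n\beta\rho P+O(1)$, so $r>0$ for large $n$. Again by (22),

$$
\begin{aligned}
\partial_{xx}\pi_1&=n\rho P\big(-2+\beta(1+g)+\beta(g-1)+o(1)\big)=2n\rho P\big(\beta g-1+o(1)\big),\\
\partial_{xy}\pi_1&=nP(1-\beta g),\\
\partial_{xy}\pi_2&=nP\big(1+\beta(g-1)\big),\\
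\partial_{yy}\pi_2&=-\frac{nP}{\rho}\big(2-\beta(2-g)\big)-2\sigma .
\end{aligned}
$$

Fix $n$ large. On a small rectangle around $(1,\rho)$, we then have

$$
\partial_{xx}\pi_1>0,\qquad \partial_{xy}\pi_1<0,\qquad \partial_{xy}\pi_2>0,\qquad \partial_{yy}\pi_2<0 .
$$

Shrink the rectangle so that bids exceed costs, relative markups are at most $\Lambda_0$, and flows lie in $U$.

*Step 3: there is no equilibrium.* The point $1$ is a strict local minimizer of $\pi_1(\cdot,\rho)$. Within the rectangle we can thus choose $x^-<1<x^+$ with $\pi_1(x^-,\rho)=\pi_1(x^+,\rho)$. Let producer 1 bid in $[x^-,x^+]$, and producer 2 in a small compact interval with $\rho$ in its interior.

Suppose that $(x,y)$ is an equilibrium. By strict convexity, $x\in\{x^-,x^+\}$. If $x=x^+$, then $\partial_y\pi_2(x^+,\rho)>0$, so $y>\rho$ by concavity. But $\partial_{xy}\pi_1<0$ then gives $\pi_1(x^+,y)<\pi_1(x^-,y)$, a contradiction. If $x=x^-$, the same argument gives $y<\rho$ and $\pi_1(x^-,y)<\pi_1(x^+,y)$, again a contradiction.

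Finally, $D_2$ and $D_3$ are positive for large $n$, because $\sigma=n^2$. If $\varphi(t)=Lt^2$, our orientation gives $-1<Lt_0<0$. Then $\psi_x(1,\rho)=t_0+Lt_0^2/2<0$, so $D_1$ is also positive for large $n$. $\square$

**Remark 2.** a) The counterexamples use bid floors above cost for plants which are always dispatched, as does the setting of [3, Corollary 1]. For a general $\varphi$, the net demand $D_1$ may be negative.

b) When the caps are unrestricted, two islands suffice. Delete node 3 with its plant and the output $r$, take $n=1$ and $\sigma$ large, and choose $D_1$ so that $\partial_x\pi_1=0$. Then $q_1=\beta\rho P>0$ and $\partial_{xx}\pi_1=\rho P(\beta(1+g)-2)$. For any $g>1$, the four signs hold if $2/(1+g)<\beta<1$. So the constant $1/3$ of Corollary 1 is optimal even without inflexible output.

c) Theorem 5.1 shows that the constant $2$ of Corollary 1 is optimal, but this uses inflexible output. We do not determine the best constant when all $r^F$ vanish. There is no conflict with the constant $3$ of [3], which concerns two islands, one plant per producer and no inflexible output.

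Theorems 4.4 and 5.1 together answer the question in the title.

**Corollary 3.** *Let $\varphi$ be a loss function and $\Lambda_0\in\,]0,1]$. The following are equivalent.*

*i) Every market which satisfies $(\mathcal H)$ and $\Lambda\le\Lambda_0$, and whose lines have the loss function $\varphi$, admits an equilibrium.*

*ii) $\Lambda_0\gamma_\varphi(t)\le1$ whenever $|\varphi'(t)|<2$.*

*In particular, under $(\mathcal H)$, the function $\varphi$ guarantees an equilibrium for all networks, ownerships and caps if and only if $|\eta_\varphi|\le1/2$ on $\{|\varphi'|<2\}$.*

## REFERENCES

[1] A. Ambrosetti and P. H. Rabinowitz, *Dual variational methods in critical point theory and applications*, J. Funct. Anal., 14 (1973), 349–381.

[2] D. Aussel, M. Červinka and M. Marechal, *Deregulated electricity markets with thermal losses and production bounds: Models and optimality conditions*, RAIRO Oper. Res., 50 (2016), 19–38.

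[3] D. Aussel, R. Correa and M. Marechal, *Electricity spot market with transmission losses*, J. Ind. Manag. Optim., 9 (2013), 275–290.

[4] A. Berman and R. J. Plemmons, "Nonnegative Matrices in the Mathematical Sciences," SIAM, Philadelphia, 1994.

[5] L. Brotcorne, G. Guillot, A. Jofré and B. Vera, *Strategic pricing in electricity markets with pollution constraints*, arXiv:2609.19968, 2026.

[6] J. F. Escobar and A. Jofré, *Monopolistic competition in electricity networks with resistance losses*, Econom. Theory, 44 (2010), 101–121.

[7] R. L. Frank and R. Seiringer, *Non-linear ground state representations and sharp Hardy inequalities*, J. Funct. Anal., 255 (2008), 3407–3430.

[8] R. Henrion, J. Outrata and T. Surowiec, *Analysis of M-stationary points to an EPEC modeling oligopolistic competition in an electricity spot market*, ESAIM Control Optim. Calc. Var., 18 (2012), 295–317.

[9] X. Hu and D. Ralph, *Using EPECs to model bilevel games in restructured electricity markets with locational prices*, Oper. Res., 55 (2007), 809–827.

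[10] A. A. Kulkarni and U. V. Shanbhag, *A shared-constraint approach to multi-leader multi-follower games*, Set-Valued Var. Anal., 22 (2014), 691–720.

[11] W. Lin and E. Bitar, *A structural characterization of market power in electric power networks*, arXiv:1709.09302, 2017.

[12] W. R. Morrow and S. J. Skerlos, *On the existence of Bertrand-Nash equilibrium prices under logit demand*, arXiv:1012.5832, 2010.

[13] V. Nocke and N. Schutz, *Multiproduct-firm oligopoly: An aggregative games approach*, Econometrica, 86 (2018), 523–557.

[14] J.-S. Pang and M. Fukushima, *Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games*, Comput. Manag. Sci., 2 (2005), 21–56.

[15] W. Tang and R. Jain, *A Nash equilibrium need not exist in the locational marginal pricing mechanism*, arXiv:1310.4282, 2013.
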